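# Injectivity of Trained Language Models Follows from a Fixed Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Nikolaou et al. (2026) proved that a randomly initialized decoder-only Transformer, after finitely many steps of gradient descent, almost surely assigns distinct last-token states to distinct prompts. Most of their argument goes into showing that the trained parameters still have a density. We give a short proof that does not need this fact. First, the trained state is a real-analytic function of the *initial* parameters, so each pair of prompts needs only one initialization that separates it after training. Second, one uniform attention head separates any given pair, with the unembedding layer set to zero. Third, a zero unembedding layer makes the whole gradient vanish, so training leaves this witness where it is. The proof gives the full theorem. It also removes the restriction on the step sizes and lowers the required width from four to the optimal value of two.

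## 1 Introduction

Can two different prompts leave a language model in exactly the same state? Nikolaou et al. (2026, Theorems 2.3 and C.1) showed that, with probability one, they cannot. Their proof has two parts. The parameters at which two prompts collide form the zero set of a real-analytic function, and this set is null once one exhibits a *witness*, a parameter at which the prompts do not collide. One must then show that training does not enter this null set. For this they prove that gradient descent (GD) preserves absolute continuity, using the spectrum of a Hessian, the inverse function theorem, a countable cover by charts, and a change of variables.

We show that the second part can be dropped if the witness is chosen well.

**Our approach.** We apply the zero-set argument once, to the network composed with the entire training run. This calls for an initialization whose trained model we can compute, and a stationary point of the loss is such an initialization. The logits are the product of the unembedding matrix and the output of the final LayerNorm. When both factors are zero, every derivative of first order vanishes. The last-token state is computed *before* either factor, so all the parameters that affect it remain free to separate the prompts.

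**Main result.** Take a causal Transformer with finite vocabulary $\mathcal V$, context length $K$, width $d\ge2$, and a real-analytic activation. Draw $\theta_0$ from any law with a density, and run GD on cross-entropy losses with any fixed data and any fixed real step sizes. Then, almost surely, for all $T\ge0$ and all prompts $s,s'\in\mathcal V^{\le K}$,

$$
s\ne s'\quad\Longrightarrow\quad \mathbf r(s;\theta_T)\ne\mathbf r(s';\theta_T),
$$

where $\mathbf r$ is the last-token state. The theorem of Nikolaou et al. is the case $d\ge4$ with step sizes in $(0,1)$.

**Significance.** The contribution is the simpler proof. The table compares the two arguments; the numbers in its middle column refer to the original paper.

| Task | Nikolaou et al. (2026) | This paper |
|---|---|---|
| Analytic zero sets | Used for collisions and again for a Jacobian determinant | Used once |
| Separating two prompts | Three constructions, the last with three orthogonal vectors and softmax tail bounds (Theorem C.2) | One construction, with one vector and an exact average |
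| Training | Hessian spectrum (Lemmas C.1–C.4), Jacobian (Theorem C.3), charts (Lemma C.5), change of variables (Lemma C.6), pushforward (Theorem C.5) | The product rule |

Beyond calculus, we use only that real-analytic functions are closed under the usual operations and that a nonzero one has a null zero set. Appendix A states both facts and proves the second.

## 2 Trained Transformers are injective

**Summary.** We check that training is analytic, construct a witness, and observe that training fixes it. The theorem then follows at once. All proofs are given in full.

**Setting.** The model is that of Nikolaou et al. (2026, Appendix B), written with column vectors. Prompts are the nonempty sequences of at most $K$ tokens from $\mathcal V$. Let $\mathbf 1\in\mathbb R^d$ be the all-ones vector and $\bar x$ the mean of the coordinates of $\mathbf x\in\mathbb R^d$. For a fixed $\varepsilon>0$, LayerNorm is

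$$
\mathrm{LN}(\mathbf x)=\boldsymbol\gamma\odot\frac{\mathbf x-\bar x\mathbf 1}{\sqrt{\|\mathbf x-\bar x\mathbf 1\|^2/d+\varepsilon}}+\boldsymbol\beta ,
$$

and each occurrence has its own gain $\boldsymbol\gamma$ and bias $\boldsymbol\beta$.

A prompt $s$ of length $n$ enters as the vectors $\mathbf x_j=\mathbf E_{s_j}+\mathbf P_j$ for $1\le j\le n$, where $\mathbf E_v$ and $\mathbf P_j$ are the token and position embeddings. Each of $L\ge1$ blocks, with its own parameters, sets $\mathbf y_j=\mathrm{LN}(\mathbf x_j)$ and performs two updates in turn:

$$
\mathbf x_j\leftarrow\mathbf x_j+\sum_{h=1}^H\sum_{k\le j}A^h_{jk}\,\mathbf W^O_h\mathbf W^V_h\mathbf y_k,
\qquad
\mathbf x_j\leftarrow\mathbf x_j+\mathrm{mlp}(\mathrm{LN}(\mathbf x_j)).
$$

There are $H\ge1$ heads of dimension $d'\ge1$, with $\mathbf W^Q_h,\mathbf W^K_h,\mathbf W^V_h\in\mathbb R^{d'\times d}$ and $\mathbf W^O_h\in\mathbb R^{d\times d'}$. The weights $A^h_{jk}$ are the softmax, over $k\le j$, of the scores $\langle\mathbf W^Q_h\mathbf y_j,\mathbf W^K_h\mathbf y_k\rangle/\sqrt{d'}$. The MLP alternates affine maps with a real-analytic activation $\mathbb R\to\mathbb R$ and ends with an affine map.

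The vector $\theta\in\mathbb R^p$ lists all the parameters. The **last-token state** $\mathbf r(s;\theta)$ is $\mathbf x_n$ after the last block. The unembedding layer turns it into logits,

$$
\mathbf z(s;\theta)=\mathbf U\,\mathrm{LN}_{\rm out}(\mathbf r(s;\theta))\in\mathbb R^{|\mathcal V|}.\tag{1}
$$

We say that $\theta$ has **zero unembedding** if $\mathbf U$ and the gain and bias of $\mathrm{LN}_{\rm out}$ are all zero.

A **loss** $\mathcal L(\theta)$ is an everywhere real-analytic function of the logits of finitely many prompts. One example is the cross-entropy of a prompt against a target distribution $\mathbf q$, which equals $\log\sum_v e^{z_v}-\langle\mathbf q,\mathbf z\rangle$. Its average over a batch is another. Fix losses $\mathcal L_1,\mathcal L_2,\dots$ and step sizes $\eta_1,\eta_2,\ldots\in\mathbb R$, and define

$$
\theta_t=\theta_{t-1}-\eta_t\nabla\mathcal L_t(\theta_{t-1}),\qquad \Phi_T(\theta_0)=\theta_T .
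$$

We start with the regularity of the trained model as a function of its initialization.

**Lemma 2.1 (Trained states are real-analytic).** *For every prompt $s$ and every $T\ge0$, the map $\theta\mapsto\mathbf r(s;\Phi_T(\theta))$ is real-analytic on $\mathbb R^p$.*

*Proof.* The states and logits are built from the parameters by sums, products, exponentials, the activation, and the powers $-1$ and $-1/2$ of strictly positive quantities. Hence they are real-analytic on $\mathbb R^p$. So are the losses, their gradients, each GD step, and the composition $\mathbf r(s;\Phi_T(\cdot))$. $\square$

Next comes the witness. It tests whether one particular token occurs at one particular position. LayerNorm converts a match to $0$ and anything else to nearly $1$, and attention averages the results.

**Lemma 2.2 (A witness with zero unembedding).** *Let $d\ge2$. For any prompts $s\ne s'$, some $\theta_\star$ with zero unembedding satisfies $\mathbf r(s;\theta_\star)\ne\mathbf r(s';\theta_\star)$.*

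*Proof.* Assume $n=|s|\ge|s'|$. There is a position $i\le n$ at which $s'$ does not have the token $s_i$ (if $s'$ is shorter, take $i=n$). Choose $\mathbf u\perp\mathbf 1$ with $\|\mathbf u\|^2=d$. With gain $\mathbf 1$ and bias $\mathbf 0$,

$$
\mathrm{LN}(a\mathbf u)=g(a)\,\mathbf u,\qquad g(a)=\frac{a}{\sqrt{a^2+\varepsilon}} .
$$

On $[0,\infty)$ the function $g$ increases from $0$ toward $1$. Fix $c>0$ with $g(c)>1-1/n$, and define $\theta_\star$ as follows.

- All token and position embeddings equal $c\mathbf u$, except that $\mathbf E_{s_i}=\mathbf P_i=\mathbf 0$.
- In the first block, the LayerNorm before attention has gain $\mathbf 1$. Its first head has $\mathbf W^V_1=\mathbf e\mathbf u^\top/d$ and $\mathbf W^O_1=\mathbf 1\mathbf e^\top$ for a unit vector $\mathbf e\in\mathbb R^{d'}$, so that $\mathbf W^O_1\mathbf W^V_1\mathbf u=\mathbf 1$.
- Every other parameter, including the unembedding, is zero.

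A prompt $w$ of length $m$ now enters as $\mathbf x_j=a_j\mathbf u$ with $a_j\in\{0,c,2c\}$, where $a_j=0$ exactly when $j=i$ and $w_j=s_i$. The chosen head has zero scores, so it attends uniformly. Every other head and every MLP outputs zero. Therefore

$$
\mathbf r(w;\theta_\star)=a_m\mathbf u+\Big(\frac1m\sum_{j=1}^m g(a_j)\Big)\mathbf 1.\tag{2}
$$

For $w=s$ we have $a_i=0$, so the coefficient of $\mathbf 1$ is at most $1-1/n$. For $w=s'$ every $a_j$ is at least $c$, so the coefficient is at least $g(c)>1-1/n$. Since $\mathbf u\perp\mathbf 1$, the two states differ. $\square$

The following observation replaces the analysis of the training dynamics.

**Lemma 2.3 (Training fixes the witness).** *If $\theta_\star$ has zero unembedding, then $\Phi_T(\theta_\star)=\theta_\star$ for all $T$.*

*Proof.* Let $\partial$ denote the derivative in any one coordinate of $\theta$. By (1), for every prompt,

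$$
\partial\mathbf z=(\partial\mathbf U)\,\mathrm{LN}_{\rm out}(\mathbf r)+\mathbf U\,\partial\big(\mathrm{LN}_{\rm out}(\mathbf r)\big).
$$

At $\theta_\star$ both $\mathrm{LN}_{\rm out}(\mathbf r)$ and $\mathbf U$ vanish, so $\partial\mathbf z=\mathbf 0$. A loss depends on $\theta$ only through logits, so the chain rule gives $\nabla\mathcal L_t(\theta_\star)=\mathbf 0$ for every $t$. $\square$

**Theorem 2.4 (Almost-sure injectivity throughout training).** *Let $d\ge2$. For all $\theta_0$ outside a Lebesgue-null set, the map $s\mapsto\mathbf r(s;\theta_T)$ is injective on $\mathcal V^{\le K}$ for every $T\ge0$. In particular, this holds with probability one if the law of $\theta_0$ has a density.*

*Proof.* Fix $T$ and $s\ne s'$, and set

$$
F(\theta)=\big\|\mathbf r(s;\Phi_T(\theta))-\mathbf r(s';\Phi_T(\theta))\big\|^2 .
$$

By Lemma 2.1, $F$ is real-analytic on $\mathbb R^p$. At the witness of Lemma 2.2, Lemma 2.3 gives

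$$
F(\theta_\star)=\|\mathbf r(s;\theta_\star)-\mathbf r(s';\theta_\star)\|^2>0 .
$$

The zero set of $F$ is therefore null (Proposition A.1). Take the union of these sets over the countably many triples $(T,s,s')$. $\square$

The witness need not be a likely initialization, or even lie in the support of the initial law. Its only role is to show that $F$, which is analytic on all of $\mathbb R^p$, is not the zero function.

This completes the proof of the main theorem. Fixed mini-batches are already covered, and the batches may also be chosen during the run.

**Corollary 2.5 (Random and adversarial batches).** *The conclusion of Theorem 2.4 holds if each pair $(\mathcal L_t,\eta_t)$ is selected from a fixed countable collection by an arbitrary rule, which may be random and may depend on $\theta_0$. This includes any selection of mini-batches from a finite dataset under a fixed step-size schedule.*

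*Proof.* There are countably many finite sequences of such pairs. Discard the null set that Theorem 2.4 gives for each. Whatever the rule does, its first $T$ choices form one of these sequences. $\square$

**Corollary 2.6 (Every layer).** *Theorem 2.4 and Corollary 2.5 hold simultaneously for the last-token states $\mathbf r^{(\ell)}$ after each block $\ell=1,\dots,L$.*

*Proof.* Lemma 2.1 applies equally to $\mathbf r^{(\ell)}$. At $\theta_\star$ every block after the first is the identity, so (2) holds for $\mathbf r^{(\ell)}$ too. Repeat the proofs and take the union over $\ell$. $\square$

**Failure cases.** The condition $d\ge2$ is necessary. If $d=1$, every LayerNorm outputs its bias, so every block adds a constant. The state then depends only on the last token and the length, and collisions occur for every $\theta$ whenever $|\mathcal V|\ge2$ and $K\ge2$.

Some structure in the objective is also necessary. For a given $\eta>0$, one GD step on the analytic function $\|\theta\|^2/(2\eta)$ sends every parameter to $\mathbf 0$, where all prompts collide. Analyticity alone therefore cannot handle a prescribed step size. Lemma 2.3 uses the additional fact that the loss depends on $\theta$ only through the product (1).

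## 3 Exact prompt recovery

Nikolaou et al. use injectivity to justify their inversion algorithm, SipIt. For completeness we repeat their deduction, which needs only Corollary 2.6.

**Corollary 3.1 (Sequential inversion).** *Almost surely, the trained parameters and the layer-$\ell$ states $\mathbf x_1,\dots,\mathbf x_n$ of any prompt $s$ suffice to recover $s$ with at most $n|\mathcal V|$ evaluations of the model.*

*Proof.* By causality, $\mathbf x_j=\mathbf r^{(\ell)}(s_1\cdots s_j;\theta_T)$. Suppose $s_1,\dots,s_{j-1}$ are known. By Corollary 2.6, $s_j$ is the only token $v$ with $\mathbf r^{(\ell)}(s_1\cdots s_{j-1}v;\theta_T)=\mathbf x_j$, and it is found in at most $|\mathcal V|$ trials. $\square$

## 4 Related work

Earlier work bears on two aspects of the proof: the construction of witnesses, and the passage from initialization to trained parameters.

**Injectivity of Transformers.** The theorem, the model, and the strategy of combining analyticity with a witness are taken from Nikolaou et al. (2026), as is the device of switching off all but one head. Before them, Madden et al. (2024, §6.1) used analyticity to prove injectivity of a scalar self-attention layer, singling out a position through its embedding. Sutter et al. (2025) proved injectivity of the full hidden-state matrix at initialization. Hu et al. (2026, Appendix B.1) sketch an extension of the argument of Nikolaou et al. to output distributions.

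The ingredients of Lemma 2.2 also have precedents. For diffusion language models, Vigasio and Li (2026, Theorem 2) describe a witness with a single head that tests for a given token at a given position, which is the test we use. Elsewhere they exploit the insensitivity of normalization to the scale of a large input. Pooling nonlinear features to encode a set is familiar from Zaheer et al. (2017), and Kajitsuka and Sato (2024) carry it out with uniform attention.

**Generic properties under training.** The usual route is to show that preimages of null sets under a GD step are null. Nikolaou et al. prove this for their model and all step sizes in $(0,1)$. Crăciun and Ghoshdastidar (2025) prove it for piecewise analytic networks and almost every step size. The persistence theorem of von Strauss (2025), which treats all layers, takes it as a hypothesis.

Closest to our argument is Corollary 2 of Vigasio and Li (2026). They regard the trained weights as an analytic function of the learning rate and use $\eta=0$, where training does nothing, as the witness. This applies to general analytic losses and, under further conditions, to Adam. It gives injectivity for *almost every* learning rate, so it does not give the theorem of Nikolaou et al., in which the step sizes are prescribed. We keep the step sizes fixed and halt training through the choice of initialization.

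That two vanishing layers create a stationary point is well known from deep linear networks (see, e.g., Jacot et al., 2021). Nikolaou et al. themselves use the product form of the logits to compute the Hessian at $\theta=\mathbf 0$. To our knowledge, the new step here is to make the *separating* witness stationary, which removes any need to study how GD transports measure.

## 5 Discussion and conclusions

The proof uses two properties of training: it is analytic in the initialization, and its image contains a witness for each pair of prompts. Other optimizers share them. Heavy-ball momentum started from zero velocity is analytic and fixes $\theta_\star$. GD with weight decay $\lambda$ multiplies any parameter with zero unembedding by $\kappa=\prod_{t\le T}(1-\eta_t\lambda)$, so if $\kappa\ne0$ it suffices to evaluate $F$ at $\theta_\star/\kappa$.

The argument bypasses the absolute continuity of $\theta_T$ and does not reprove it. That intermediate result of Nikolaou et al. remains useful for properties that fail at zero unembedding, such as injectivity of the logits. Like the original theorem, ours assumes exact arithmetic, an unembedding matrix that is not tied to the embeddings, and a joint density for all parameters. It does not cover non-analytic updates such as gradient clipping or standard Adam.

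## References

- A. Crăciun and D. Ghoshdastidar. Non-singularity of the gradient descent map for neural networks with piecewise analytic activations. arXiv:2510.24466, 2025.
- N. Hu, S. Koyejo, and C. Potts. Verbalizing subliminal learning effects using text optimization. arXiv:2609.16927, 2026.
- A. Jacot, F. Ged, B. Şimşek, C. Hongler, and F. Gabriel. Saddle-to-saddle dynamics in deep linear networks: Small initialization training, symmetry, and sparsity. arXiv:2106.15933, 2021.
- T. Kajitsuka and I. Sato. On the optimal memorization capacity of Transformers. arXiv:2409.17677, 2024.
- S. G. Krantz and H. R. Parks. *A Primer of Real Analytic Functions*, 2nd edition. Birkhäuser, 2002.
- L. Madden, C. Fox, and C. Thrampoulidis. Next-token prediction capacity: General upper bounds and a lower bound for transformers. arXiv:2405.13718, 2024.
- B. Mityagin. The zero set of a real analytic function. arXiv:1512.07276, 2015.
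- G. Nikolaou, T. Mencattini, D. Crisostomi, A. Santilli, Y. Panagakis, and E. Rodolà. Language models are injective and hence invertible. *ICLR*, 2026. arXiv:2510.15511.
- D. Sutter, J. Minder, T. Hofmann, and T. Pimentel. The non-linear representation dilemma: Is causal abstraction enough for mechanistic interpretability? *NeurIPS*, 2025. arXiv:2507.08802.
- S. Vigasio and Q. Li. Does noise hide the prompt? Provable injectivity and prompt recovery in diffusion language models. arXiv:2612.44796, 2026.
- M. von Strauss. Transformer injectivity & geometric robustness: Analytic margins and bi-Lipschitz uniformity of sequence-level hidden states. arXiv:2511.14808, 2025.
- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep sets. *NeurIPS*, 2017.

## Appendix A. Preliminaries

A function on an open subset of $\mathbb R^p$ is *real-analytic* if it equals a convergent power series near each point. A vector-valued map is real-analytic if its coordinates are. Sums, products, compositions, and partial derivatives of real-analytic maps are real-analytic (Krantz and Parks, 2002, Chapter 2). The exponential is real-analytic on $\mathbb R$, and the logarithm and all real powers are real-analytic on $(0,\infty)$.

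The next fact and its proof are classical; see Mityagin (2015).

**Proposition A.1 (Zero sets).** *If $F:\mathbb R^p\to\mathbb R$ is real-analytic and not identically zero, then its zero set has Lebesgue measure zero.*

*Proof.* The set where $F$ and all its partial derivatives vanish is closed, and it is open by analyticity. It is not all of $\mathbb R^p$, so it is empty. At a zero of $F$, choose a nonvanishing derivative of least order. This shows that the zero lies in one of the countably many Borel sets

$$
Z_{\alpha,k}=\{\theta:\ \partial^\alpha F(\theta)=0,\ \ \partial_k\partial^\alpha F(\theta)\ne0\},\qquad \alpha\in\mathbb N_0^p,\quad 1\le k\le p .
$$

On any line parallel to the $k$-th axis, the points of $Z_{\alpha,k}$ are simple zeros of $\partial^\alpha F$. They are therefore isolated, hence countable. By Fubini's theorem, each $Z_{\alpha,k}$ is null. $\square$
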